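\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\ob}{\overline b}
\newcommand{\ub}{\underline b}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\dist}{dist}

\title{Prediction of functional ARMA processes\\ from the best $d$ scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
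\maketitle

\begin{abstract}
A functional time series is usually predicted from $d$ scores of each past curve. We study the smallest loss in one-step prediction from the infinite past that any $d$ linear scores can achieve, when the scores are the same at all times but are chosen with full knowledge of the process. Fix an injective noise covariance with eigenvalues $c_k$, and assume that the spectral density of the lagged noise terms is at most $\kappa^2$ times that of the noise. For MA$(1)$ processes we find the worst case of this loss exactly, for every $d$ and $\kappa$. For MA$(q)$ processes we find it within a factor $4/3$ when $q$ divides $d$. For $\kappa>1$ it does not tend to zero. For $\kappa=1$, its product with $d$ tends to $q(\sum_k\sqrt{c_k})^2$. These limits persist for causal ARMA$(p,q)$ processes whose covariance is at most $\Gamma$ times the noise covariance, for any fixed $\Gamma\ge1+\kappa^2$. We also construct a single Gaussian MA$(1)$ process, with a nuclear operator of any given norm above one, whose covariance eigenvalues decay arbitrarily fast while the loss of the best $d$ scores decays arbitrarily slowly.
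\end{abstract}

\section{Introduction}

A detector on a highway produces one velocity curve per day. To forecast tomorrow's curve, one typically stores a few weighted averages of each curve, the \emph{scores}, and treats them as a vector time series. The weight functions may be principal components, Fourier or spline functions, or functions designed for forecasting. Any such summary discards information, and one would like to know how many scores a given accuracy requires.

For functional principal components (FPCs) there are upper bounds. Aue, Norinho and H\"ormann \cite{ANH} treat autoregressions. Klepsch, Kl\"uppelberg and Wei \cite{KKW} treat ARMA$(p,q)$ processes. Let $\lambda_1\ge\lambda_2\ge\dots$ be the covariance eigenvalues. They show that the first $d$ FPC scores lose $O(\sum_{l>d}\lambda_l)$ if the best linear predictor is a Hilbert--Schmidt operator, and $O((\sum_{l>d}\sqrt{\lambda_l})^2)$ if it is bounded and $\sum_l\sqrt{\lambda_l}<\infty$. The constants depend on that predictor. Klepsch and Kl\"uppelberg \cite{KK} obtain rates for invertible linear processes. Seo \cite{Seo} proves asymptotic optimality of FPC regression under weak conditions, and Mas and Roche \cite{MR} study minimax rates in the sample size for autoregressions.

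As is noted in \cite[Section~3.2]{KKW}, FPCs need not be the right scores for prediction. For AR$(1)$ processes, the predictive factors of Kargin and Onatski \cite{KO} are designed to do better. The dynamic components of \cite{HKH} are filters which use future curves. We are not aware of a result that says what the best choice of scores can achieve when there is a moving average part. Related questions arise in Kalman filtering: Belabbas \cite{Bel} characterises optimal sensors, and Tzoumas, Jadbabaie and Pappas \cite{TJP} bound the error in terms of the number of noisy sensors. In our problem the scores are exact and the dimension is infinite.

In this paper we determine how far the bounds of \cite{KKW} can be improved if the scores are arbitrary and the unknown predictor may not appear in the constants. Let $\Delta_d(X)$ be the loss of the best $d$ scores in one-step prediction from the infinite past. Consider $X_n=\eps_n+\theta\eps_{n-1}$, where the noise has a given injective covariance operator $C$ with eigenvalues $c_k$. We prove that for every $d$ and every $\kappa>0$,
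\begin{equation}\label{intro}
\sup_{\theta:\ \theta C\theta^*\le\kappa^2C}\Delta_d(X)
=\min_{\substack{m_k\in\N_0\\ m_1+m_2+\dots\le d}}\ \sum_{k=1}^\infty\frac{c_k}{\kappa^{-2}+\kappa^{-4}+\dots+\kappa^{-2(m_k+1)}} .
\end{equation}
Thus, in the worst case, every lag used to predict the $k$-th component of the curve costs one score, and nothing is gained by sharing scores between components or lags. For MA$(q)$ processes, under the analogous spectral condition, the same expression gives the worst-case loss of $qd$ scores within a factor $4/3$.

Here $c_k\le\lambda_k\le(1+\kappa^2)c_k$, so \eqref{intro} can be compared with $\sum_{l>d}\lambda_l$. For $\kappa<1$, exponentially decaying eigenvalues give a loss of only $e^{-(a+o(1))\sqrt d}$. For $\kappa=1$ the loss is at least of order $1/d$, however fast the eigenvalues decay, and it has this order exactly when $\sum_l\sqrt{\lambda_l}<\infty$. For $\kappa>1$ it stays bounded away from zero. The operators that approach the supremum have finite rank, but depend on $d$ and may have large norm. We therefore also give fixed processes, with $\|\theta\|_{\mathcal L}$ equal to any number above one, for which every choice of scores converges slowly.

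The paper is arranged in the following way. Section~\ref{s2} defines the loss and collects facts on the right-hand side of \eqref{intro}. Section~\ref{s3} introduces the model and proves the inequality behind the lower bound. Section~\ref{s4} constructs the scores, proves \eqref{intro} and its extension, and derives rates for ARMA$(p,q)$ processes. Section~\ref{s5} contains the fixed processes, and Section~\ref{s6} concludes.

\section{Methodology}\label{s2}

Let $H=L^2([0,1])$, and let $\mathcal L$ be the space of bounded operators on $H$. All random variables are centred and square integrable; see \cite{Bosq} for background. For a real random variable $\xi$ and a subspace $\mathcal M$ of $L^2(P)$ we write
\[
\err(\xi\mid\mathcal M)=\inf_{\zeta\in\mathcal M}E(\xi-\zeta)^2 .
\]
We use Jensen's inequality in the form $F(\ip{Nv}{v})\le\ip{F(N)v}{v}$, where $F$ is convex and continuous, $N$ is bounded and self-adjoint, and $\|v\|=1$.

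\begin{definition}
Let $(X_n)_{n\in\Z}$ be stationary in $H$ and let $V$ be a subspace of $H$. Let $\mathcal M_n(V)$ be the span of the scores $\ip{X_{-s}}{v}$ with $v\in V$ and $1\le s\le n$. For an orthonormal basis (ONB) $(e_k)$ put
\[
\sigma_n^2(V)=\sum_{k}\err\big(\ip{X_0}{e_k}\mid\mathcal M_n(V)\big),\qquad
\sigma_\infty^2(V)=\inf_n\sigma_n^2(V).
\]
The \emph{loss of the best $d$ scores} is
\[
\Delta_d(X)=\inf_{\dim V\le d}\sigma_\infty^2(V)-\sigma_\infty^2(H).
\]
\end{definition}

The number $\sigma_n^2(V)$ does not depend on the ONB. It is the mean squared error of the best $H$-valued linear predictor based on the scores of $n$ curves, and $\sigma_n^2(H)$ is the error of the functional best linear predictor of \cite{Bosq,KKW}. If $V$ is spanned by the first $d$ FPCs, the vector predictor of \cite{KKW} has error at least $\sigma_n^2(V)$.

Fix $\kappa>0$ and a summable sequence $c_1\ge c_2\ge\dots>0$. For $m,D\in\N_0$ and $x\ge0$ define
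\[
b_m=\Big(\sum_{j=1}^{m+1}\kappa^{-2j}\Big)^{-1},\qquad \psi(x)=\frac{\kappa^2x}{1+x},
\]
\[
\Lambda_D=\min\Big\{\sum_kc_kb_{m_k}:\ m_k\in\N_0,\ \sum_km_k\le D\Big\}.
\]
Then $b_0=\kappa^2$, $b_{m+1}=\psi(b_m)$, and $b_m$ decreases strictly to $b_\infty=\max(\kappa^2-1,0)$. The number $1+b_m$ is the classical error in predicting a scalar MA$(1)$ process, with coefficient $\kappa$ and unit noise variance, from $m$ observations \cite[Section~5.2]{BD}. Let $\ob$ be the function on $[0,\infty)$ that interpolates $(b_m)$ linearly, and put
\[
\ub(\mu)=\psi^{-1}\big(\ob(\mu+1)\big).
\]

\begin{lemma}\label{numbers}
(i) The differences $b_m-b_{m+1}$ decrease strictly. In particular $\ob$ is convex.

(ii) Let $\omega_1\ge\omega_2\ge\dots$ be the numbers $c_k(b_m-b_{m+1})$, $k\in\N$, $m\in\N_0$, in decreasing order. Then
\begin{equation}\label{tail}
\Lambda_D=b_\infty\sum_kc_k+\sum_{l>D}\omega_l .
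\end{equation}
Moreover, $\sum_kc_k\ob(\mu_k)\ge\Lambda_D$ for all real $\mu_k\ge0$ with $\sum_k\mu_k\le D$.

(iii) We have $\ub\ge b_\infty$ and $\ub\ge\frac34\ob$. If $\kappa=1$, then $\ub(\mu)\ge1/(1+\mu)$.
\end{lemma}

\begin{proof}
(i) This follows from $1+b_m>\kappa^2$ and
\[
b_{m+1}-b_{m+2}=\frac{\kappa^2(b_m-b_{m+1})}{(1+b_m)(1+b_{m+1})}.
\]

(ii) Put $\tau_{k,m}=\min\{1,\max(\mu_k-m,0)\}$. Then
\[
\sum_kc_k\big(b_0-\ob(\mu_k)\big)=\sum_{k,m}\tau_{k,m}\,c_k(b_m-b_{m+1}).
\]
The $\tau_{k,m}$ lie in $[0,1]$ and have sum at most $D$, so this is at most $\omega_1+\dots+\omega_D$. By (i), equality holds for suitable integers $\mu_k$. Finally, $\sum_l\omega_l=(b_0-b_\infty)\sum_kc_k$.

(iii) Let $\mu=m+s$ with $0\le s<1$, and let $x=\ub(\mu)$. Then $\psi(x)=(1-s)\psi(b_m)+s\psi(b_{m+1})$. Hence $x\ge b_{m+1}$ and
\[
x=\frac{(1+x)\psi(x)}{\kappa^2}\ge\frac{1+b_{m+1}}{1+b_m}\,\ob(\mu).
\]
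With $t_m=\sum_{j=0}^m\kappa^{2j}$ we have $1+b_m=t_{m+1}/t_m$ and $t_mt_{m+2}=t_{m+1}^2-\kappa^{2m+2}$. Since $t_{m+1}\ge1+\kappa^{2m+2}\ge2\kappa^{m+1}$, the last fraction is at least $3/4$. For $\kappa=1$ we have $b_m=1/(m+1)$, and convexity gives $\psi(x)\ge1/(\mu+2)=\psi(1/(\mu+1))$.
\end{proof}

\section{Functional ARMA processes}\label{s3}

\subsection{The model}

Let $(\eps_n)_{n\in\Z}$ be white noise in $H$ with covariance operator $C$, and put $\sigma_\eps^2=\tr C$. For $p\ge0$, $q\ge1$ and $\phi_i,\theta_j\in\mathcal L$, which may be zero, we consider stationary solutions of
\begin{equation}\label{arma}
X_n=\sum_{i=1}^p\phi_iX_{n-i}+\eps_n+\sum_{j=1}^q\theta_j\eps_{n-j},\qquad n\in\Z .
\end{equation}
We always assume that the solution is causal; sufficient conditions are in \cite[Section~3.1]{KKW}. Then $\eps_n$ is uncorrelated with $X_t$ for $t<n$, and therefore
\begin{equation}\label{floor}
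\err\big(\ip{X_0}{x}\mid\mathcal M_n(H)\big)\ge\ip{Cx}{x}\quad(x\in H),\qquad \sigma_\infty^2(H)\ge\sigma_\eps^2 .
\end{equation}
We denote the covariance operator of $X_n$ by $C_X$ and its eigenvalues by $\lambda_l$.

\begin{assumption}\label{A}
The polynomial $\vartheta(z)=\sum_{j=1}^q\theta_jz^j$ satisfies $\vartheta(z)C\vartheta(z)^*\le\kappa^2C$ for all $|z|=1$, on the complexification of $H$.
\end{assumption}

\begin{remark}
The assumption says that the spectral density of $\sum_j\theta_j\eps_{n-j}$ is at most $\kappa^2$ times that of $\eps_n$. For $q=1$ it reads $\theta C\theta^*\le\kappa^2C$. If $\theta$ commutes with $C$, as in one of the examples of \cite[Section~4.2]{KKW}, it holds with $\kappa=\|\theta\|_{\mathcal L}$. For $p=0$, averaging over the circle gives
\begin{equation}\label{compare}
C\le C_X\le(1+\kappa^2)C .
\end{equation}
\end{remark}

\subsection{A moving average chain}

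The lower bound rests on the following system. Let $A$ be a finite set, and let $\xi_t(a,j)$, $t\in\Z$, $a\in A$, $j\in\N_0$, be orthonormal random variables. Put
\begin{equation}\label{chain}
\eta_t(a,j)=\xi_t(a,j)+\kappa\,\xi_{t-1}(a,j+1).
\end{equation}
Let $\mathcal K=\ell^2(A\times\N_0)$, with unit vectors $\one_{a,j}$, and let $S$ be the isometry $S\one_{a,j}=\one_{a,j+1}$. Extending linearly, we have $\eta_t(v)=\xi_t(v)+\kappa\xi_{t-1}(Sv)$ for $v\in\mathcal K$.

The next lemma shows that $d$ scores, which may mix all coordinates, act like a budget divided among the elements of $A$.

\begin{lemma}\label{key}
Let $U\subset\mathcal K$ be a subspace with $\dim U\le d$. Let $\mathcal G_t$ be the closed span of all $\eta_s(v)$ and $\eta_s(a,0)$ with $s\le t$, $v\in U$, $a\in A$. There are numbers $\mu_a\ge0$, depending only on $U$, $d$ and $\kappa$, such that $\sum_a\mu_a\le d$ and, for every $a\in A$,
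\begin{align}
\err\big(\eta_1(a,0)\mid\mathcal G_0\big)&\ge1+\ob(\mu_a),\label{key1}\\
\err\big(\eta_1(a,0)\mid\mathcal G_0+\spn\{\eta_1(a',0):a'\ne a\}\big)&\ge1+\ub(\mu_a).\label{key2}
\end{align}
\end{lemma}

\begin{proof}
Define a self-adjoint operator $N$ on $\mathcal K$ by
\[
\ip{Nv}{v}=\kappa^2\err\big(\xi_t(Sv)\mid\mathcal G_t\big).
\]
It does not depend on $t$. We have $0\le N\le b_0I$ and
\begin{equation}\label{IN}
\err\big(\eta_1(v)\mid\mathcal G_0\big)=\ip{(I+N)v}{v}.
\end{equation}
If $v\perp S^*U$, then $\xi_t(Sv)\perp\mathcal G_t$. Hence $b_0I-N$ has rank at most $d$.

Next we use one step of the Kalman filter. The space $\mathcal G_1$ lies in the closure of $\mathcal G_0+\{\eta_1(w):w\in\mathcal K\}$. Since all $\xi_1(\cdot)$ are orthogonal to $\mathcal G_0$ and to all $\xi_0(\cdot)$, we get for $u\in\mathcal K$
\[
\err\big(\xi_1(u)\mid\mathcal G_1\big)\ge\inf_w\big\{\|u-w\|^2+\ip{Nw}{w}\big\}=\ip{N(I+N)^{-1}u}{u}.
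\]
With $u=Sv$ this gives
\begin{equation}\label{riccati}
N\ge S^*\psi(N)S .
\end{equation}

Let $F$ be the piecewise linear function on $[0,b_0]$ with $F(b_m)=m$ for $0\le m\le d+1$, which is affine on $[0,b_d]$ and on each $[b_{m+1},b_m]$. It is nonnegative, strictly decreasing and, by Lemma~\ref{numbers}(i), convex. Also $F(\ob(\mu))=\mu$ for $0\le\mu\le d+1$. Since $\psi$ is concave, $F\circ\psi$ is convex. So $F\circ\psi-F$ is convex on $[0,b_d]$ and on each $[b_{m+1},b_m]$. It equals $0$ at $0$, and it equals $1$ at $b_0,\dots,b_d$. Thus $F\circ\psi\le1+F$, and by Jensen's inequality
\begin{equation}\label{step}
F\big(\ip{\psi(N)v}{v}\big)\le1+\ip{F(N)v}{v},\qquad\|v\|=1 .
\end{equation}

Let $v_1,\dots,v_r$, with $r\le d$, be orthonormal eigenvectors of $N$ spanning the range of $b_0I-N$. Since $F(b_0)=0$, the operator $F(N)\ge0$ has finite rank. By \eqref{riccati} and \eqref{step},
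\[
\tr F(N)=\sum_{l=1}^rF\big(\ip{Nv_l}{v_l}\big)\le\sum_{l=1}^rF\big(\ip{\psi(N)Sv_l}{Sv_l}\big)
\le d+\sum_{l=1}^r\ip{F(N)Sv_l}{Sv_l}.
\]
Put $\mu_a=\ip{F(N)\one_{a,0}}{\one_{a,0}}$. The vectors $Sv_l$ and $\one_{a,0}$ together form an orthonormal family. So the last sum is at most $\tr F(N)-\sum_a\mu_a$, and we conclude that $\sum_a\mu_a\le d$.

Jensen's inequality gives $F(\ip{N\one_{a,0}}{\one_{a,0}})\le\mu_a$. Together with \eqref{IN} this proves \eqref{key1}. The left-hand side of \eqref{key2} is at least
\[
\inf\big\{\ip{(I+N)v}{v}:\ip{v}{\one_{a,0}}=1\big\}=\ip{(I+N)^{-1}\one_{a,0}}{\one_{a,0}}^{-1}=:1+x .
\]
Since $\psi(x)=\kappa^2(1-(1+x)^{-1})$, we have $\psi(x)=\ip{\psi(N)\one_{a,0}}{\one_{a,0}}$. By \eqref{step}, $F(\psi(x))\le1+\mu_a$. This means $\psi(x)\ge\ob(1+\mu_a)$, that is, $x\ge\ub(\mu_a)$.
\end{proof}

\section{Prediction of functional ARMA processes}\label{s4}

\subsection{Prediction based on adapted scores}

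We first construct good scores. No condition beyond stationarity and causality is placed on the autoregressive operators.

\begin{theorem}\label{upper}
Let $X$ be a stationary causal solution of \eqref{arma} satisfying Assumption~\ref{A}. Let $(e_k)$ be an ONB of $H$, and let $m_1,\dots,m_K\in\N_0$. There is a subspace $V$ with $\dim V\le pK+q\sum_km_k$ such that, for all $n\ge p+q\max_km_k$,
\[
\sigma_n^2(V)\le\sigma_\eps^2+\sum_{k\le K}b_{m_k}\ip{Ce_k}{e_k}+\sum_{k>K}\ip{(C_X-C)e_k}{e_k}.
\]
\end{theorem}

\begin{proof}
For a polynomial $y(z)=\sum_sy_sz^s$ with coefficients in $H$, put $X[y]=\sum_s\ip{X_{-s}}{y_s}$, and define $\eps[y]$ in the same way. Let
\[
(\Phi y)(z)=\sum_{i=1}^pz^i\phi_i^*y(z),\qquad(\Theta y)(z)=\sum_{j=1}^qz^j\theta_j^*y(z).
\]
Equation \eqref{arma} gives $X[y-\Phi y]=\eps[y+\Theta y]$. Consider the seminorm
\[
|y|^2=E\,\eps[y]^2=\sum_s\ip{Cy_s}{y_s}=\frac1{2\pi}\int_0^{2\pi}\|C^{1/2}y(e^{it})\|^2\,dt .
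\]
By Assumption~\ref{A}, $|\Theta y|\le\kappa|y|$. As $\Theta y$ has no constant term, $|x+\Theta y|^2\le|x|^2+\kappa^2|y|^2$ for constant $x\in H$. By induction on the degree, every real polynomial $h(\zeta)=\sum_jh_j\zeta^j$ satisfies
\begin{equation}\label{littlewood}
|h(\Theta)x|^2\le\ip{Cx}{x}\sum_jh_j^2\kappa^{2j}.
\end{equation}
This is the argument of Littlewood's subordination principle \cite{Lit}.

Given $m$, take $h(\zeta)=1-b_m\sum_{j=1}^{m+1}\kappa^{-2j}(-\zeta)^j$. Then $\sum_jh_j^2\kappa^{2j}=1+b_m$ and $h(-1)=0$. So $h(\zeta)=(1+\zeta)\pi_m(\zeta)$, where $\pi_m$ has degree $m$ and $\pi_m(0)=1$. Define $v_s\in H$ by
\begin{equation}\label{scores}
(I-\Phi)\pi_m(\Theta)x=x-\sum_{s=1}^{p+qm}v_sz^s .
\end{equation}
Then
\[
\ip{X_0}{x}-\sum_{s=1}^{p+qm}\ip{X_{-s}}{v_s}=\eps[h(\Theta)x],
\]
which by \eqref{littlewood} has variance at most $(1+b_m)\ip{Cx}{x}$. Apply this with $x=e_k$ and $m=m_k$ for $k\le K$, and let $V$ be the span of all resulting $v_s$. For $k>K$, predict $\ip{X_0}{e_k}$ by zero.
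\end{proof}

For an MA$(q)$ process and a budget of $qD$ scores, this leads to the following procedure.

\medskip
\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item[(1)] Compute the eigenpairs $(c_k,e_k)$ of $C$. Select the $D$ largest of the numbers $c_k(b_m-b_{m+1})$, and let $m_k$ count the selected numbers with index $k$.
\item[(2)] Let $V$ be spanned by the functions $v_s$ in \eqref{scores}, for $x=e_k$, $m=m_k$ and all $k$. For $q=1$ one may take $V=\spn\{(\theta^*)^je_k:k\in\N,\ 1\le j\le m_k\}$.
\item[(3)] Predict the next curve linearly from the past scores in $V$.
\end{enumerate}

\subsection{Bounds for the error of every vector predictor}

From now on in this section, $C$ is a fixed injective covariance operator with eigenvalues $c_1\ge c_2\ge\dots>0$ and eigenfunctions $e_k$. Let $W_d$ be the supremum of $\Delta_d(X)$ over all MA$(q)$ processes with noise covariance $C$ that satisfy Assumption~\ref{A}.

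\begin{theorem}\label{main}
Let $\kappa>0$ and $d\in\N$.

(i) If $q=1$, then $W_d=\Lambda_d$.

(ii) For every $q\ge1$, we have $\frac34\Lambda_{\lceil d/q\rceil}\le W_d\le\Lambda_{\lfloor d/q\rfloor}$.

\noindent The lower bounds remain true if the supremum is restricted to Gaussian processes with $\theta_j$ of finite rank which are also autoregressions of finite order, with the same noise and with operators of finite rank.
\end{theorem}

An infinite chain as in \eqref{chain} cannot in general be realised with the given $C$ and bounded $\theta_j$. We use finite chains instead, and need a lemma to pass to the limit.

Fix $K\in\N$. For $L\in\N\cup\{\infty\}$, let $\mathcal I_L$ consist of the integers $1,\dots,K$ and the triples $(k,i,j)$ of positive integers with $k\le K$, $i\le q$, $j\le L$. Let $\mathcal U=\ell^2(\N\times\{1,\dots,K\})$, with unit vectors $\one_{s,k}$ and shift $B\one_{s,k}=\one_{s+1,k}$. The \emph{rank} of a family $u=(u_l)_{l\in\mathcal I_L}$ in $\mathcal U$ is the dimension of its span. Put
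\begin{align*}
\mathcal E_L(u)={}&\sum_{k}\|u_k\|^2+\sum_{k,i}\Big\|u_{k,i,1}+\frac{\kappa}{\sqrt q}\big(B^iu_k-\sqrt{c_k}\,\one_{i,k}\big)\Big\|^2\\
&+\sum_{k,i}\sum_{1\le j<L}\big\|u_{k,i,j+1}+\kappa B^qu_{k,i,j}\big\|^2 ,
\end{align*}
and let
\[
J=\sup_{L<\infty}\ \inf\{\mathcal E_L(u):u\text{ has rank at most }d\}.
\]
Taking $u=0$ shows that $J$ is finite.

\begin{lemma}\label{limit}
There is a family $(u_l)_{l\in\mathcal I_\infty}$ of rank at most $d$ such that $\mathcal E_\infty(u)\le J$ and $\sum_l\|u_l\|^2<\infty$.
\end{lemma}

\begin{proof}
Choose $u^L$ of rank at most $d$ with $\mathcal E_L(u^L)\le J+1/L$. For each fixed index $l$ the sequence $(u_l^L)_L$ is bounded; for triples this follows by induction on $j$. Along a diagonal subsequence, $u_l^L\to u_l$ weakly for every $l$. Weak lower semicontinuity gives $\mathcal E_L(u)\le J$ for every finite $L$, hence $\mathcal E_\infty(u)\le J$. Any $d+1$ members of $u^L$ satisfy a linear relation whose coefficient vector has norm one. Along a further subsequence the coefficients converge, and the relation passes to the limit. So $\mathcal V=\spn\{u_l\}$ has dimension at most $d$.

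Let $R=-\kappa B^q$. For $0\ne x\in\mathcal U$, the vectors $x,Rx,\dots,R^dx$ are linearly independent, because their first nonzero entries occur at different $s$. They cannot all lie in $\mathcal V$. Hence $x\mapsto\sum_{r=1}^d\dist(R^rx,\mathcal V)$ is a norm on the finite-dimensional space $\mathcal V$, and it is equivalent to $\|\cdot\|$.

Fix $(k,i)$, and write $x_j=u_{k,i,j}$ and $y_j=x_{j+1}-Rx_j$. Then $\sum_j\|y_j\|^2\le J$, and
\[
\dist(R^rx_j,\mathcal V)\le\|x_{j+r}-R^rx_j\|\le\sum_{s=0}^{r-1}\kappa^{r-1-s}\|y_{j+s}\| .
\]
Therefore $\|x_j\|\le M\sum_{s=0}^{d-1}\|y_{j+s}\|$ with $M$ independent of $j$, and $\sum_j\|x_j\|^2<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bounds, apply Theorem~\ref{upper} with a minimiser $(m_k)$ for $\Lambda_{\lfloor d/q\rfloor}$, and with $K$ so large that $m_k=0$ for $k>K$. By \eqref{compare}, the terms with $k>K$ are at most $b_0c_k$. Now use \eqref{floor}. The lower bounds are proved in four steps.

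\emph{Step 1: the processes.} Fix $K,L\in\N$, and identify the triples in $\mathcal I_L$ with distinct integers larger than $K$. Let $w_t(l)$, $t\in\Z$, $l\in\N$, be independent standard normal variables. Define
\begin{equation}\label{model}
\begin{aligned}
Y_t(k)&=w_t(k)+\frac{\kappa}{\sqrt q}\sum_{i=1}^qw_{t-i}(k,i,1),&&k\le K,\\
Y_t(k,i,j)&=w_t(k,i,j)+\kappa\,w_{t-q}(k,i,j+1),&&j<L,
\end{aligned}
\end{equation}
and $Y_t(l)=w_t(l)$ for all other $l$. Put $\eps_t=\sum_l\sqrt{c_l}\,w_t(l)e_l$ and $X_t=\sum_l\sqrt{c_l}\,Y_t(l)e_l$.

We can write $Y_t=w_t+\sum_{i=1}^qG_iw_{t-i}$ with matrices $G_i$ supported on $\mathcal I_L\times\mathcal I_L$. So $X$ is an MA$(q)$ process with noise covariance $C$, where $\theta_i=C^{1/2}G_iC^{-1/2}$ on $\spn\{e_l:l\in\mathcal I_L\}$ and $\theta_i=0$ on the orthogonal complement. For $|z|=1$, the rows of $G(z)=\sum_iG_iz^i$ have disjoint supports and norm $\kappa$ or $0$. Thus $G(z)G(z)^*\le\kappa^2I$, which gives Assumption~\ref{A}.

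Solving \eqref{model} from $j=L$ downwards expresses $X_t-\eps_t$ through finitely many scores of $X_{t-1},\dots,X_{t-qL}$. So $X$ is an autoregression as claimed, and $\sigma_n^2(H)=\sigma_\eps^2$ for $n\ge qL$.

\emph{Step 2: $W_d\ge J$.} Let $\dim V\le d$ and $n\in\N$. For $k\le K$, write the best predictor of $\ip{X_0}{e_k}$ in $\mathcal M_n(V)$ as
\[
\sum_{s=1}^n\ip{X_{-s}}{v_{s,k}}=\sum_{s,l}u_l(s,k)Y_{-s}(l),\qquad u_l(s,k)=\sqrt{c_l}\,\ip{v_{s,k}}{e_l},
\]
with $v_{s,k}\in V$, and $v_{s,k}=0$ for $s>n$. Since row rank equals column rank, the family $(u_l)$ in $\mathcal U$ has rank at most $d$. Expanding in the orthonormal variables $w_t(l)$ shows that the sum of the $K$ mean squared errors is
\[
\sum_{k\le K}c_k+\mathcal E_L(u)+\sum_{l\notin\mathcal I_L}\|u_l\|^2 .
\]
By \eqref{floor}, each coordinate $k>K$ has error at least $c_k$. Hence $\sigma_n^2(V)-\sigma_\eps^2\ge\mathcal E_L(u)$. Taking the infimum over $n$ and $V$, and then the supremum over $L$, we get $W_d\ge J$.

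\emph{Step 3: reduction to Lemma~\ref{key}.} Now let $Y_t(l)$, $l\in\mathcal I_\infty$, be given by \eqref{model} with $L=\infty$, for orthonormal variables $w_t(l)$. Series in the $Y_t(l)$ with square summable coefficients converge in $L^2(P)$. Take $u$ from Lemma~\ref{limit} and an ONB $(g_h)$ of its span, which has at most $d$ elements. Then $u_l=\sum_hv_h(l)g_h$ with $v_h\in\ell^2(\mathcal I_\infty)$. Let $\mathcal M$ be the closed span of the variables $Y_t(v_h)=\sum_lv_h(l)Y_t(l)$ with $t\le-1$. It contains $\sum_{s,l}u_l(s,k)Y_{-s}(l)$ for every $k\le K$. The expansion of Step~2 gives
\begin{equation}\label{Jbound}
J\ge\mathcal E_\infty(u)\ge\sum_{k\le K}c_k\big(\err(Y_0(k)\mid\mathcal M)-1\big).
\end{equation}

Only second moments matter here. We may therefore assume that $w_t(k)=q^{-1/2}\sum_iw_t(k,i,0)$, where all $w_t(k,i,j)$, $j\ge0$, are orthonormal. Then
\[
Y_t(k)=\frac1{\sqrt q}\sum_{i=1}^qZ_t(k,i),\qquad Z_t(k,i)=w_t(k,i,0)+\kappa\,w_{t-i}(k,i,1).
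\]
Let $A$ be the set of pairs $a=(k,i)$. For $r=1,\dots,q$ define
\[
\xi_t^r(a,0)=w_{(t-1)q-r+i}(k,i,0),\qquad\xi_t^r(a,j)=w_{tq-r}(k,i,j)\quad(j\ge1).
\]
These are $q$ mutually orthogonal systems as in \eqref{chain}, with
\[
\eta_t^r(a,0)=Z_{(t-1)q-r+i}(k,i),\qquad\eta_t^r(a,j)=Y_{tq-r}(k,i,j)\quad(j\ge1).
\]
In particular, $Y_0(k)=q^{-1/2}\sum_r\eta_1^r((k,r),0)$.

Let $U\subset\mathcal K$ be spanned by the restrictions of the $v_h$ to the triples, extended by zero to $j=0$. Let $\mathcal G_0^r$ be the space of Lemma~\ref{key} for the $r$-th system. The time $tq-r$ is negative exactly when $t\le0$. The time $(t-1)q-r+i$ is negative exactly when $t\le0$, or $t=1$ and $i<r$. Hence $\mathcal M$ lies in the orthogonal sum of the spaces
\[
\mathcal N_r=\mathcal G_0^r+\spn\{\eta_1^r((k,i),0):k\le K,\ i<r\},\qquad r=1,\dots,q,
\]
and
\[
\err(Y_0(k)\mid\mathcal M)\ge\frac1q\sum_{r=1}^q\err\big(\eta_1^r((k,r),0)\mid\mathcal N_r\big).
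\]
All systems have the same $U$, so Lemma~\ref{key} yields the same numbers $\mu_a$ for each of them. From \eqref{key2}, \eqref{Jbound} and Step~2 we obtain
\begin{equation}\label{lower}
W_d\ge\frac1q\sum_{k\le K}\sum_{r=1}^qc_k\,\ub(\mu_{k,r}),\qquad\mu_{k,r}\ge0,\quad\sum_{k,r}\mu_{k,r}\le d .
\end{equation}
If $q=1$, then $\mathcal N_1=\mathcal G_0^1$, and by \eqref{key1} we may replace $\ub$ by $\ob$ in \eqref{lower}.

\emph{Step 4: conclusion.} Put $\mu_k=q^{-1}\sum_r\mu_{k,r}$ for $k\le K$, and $\mu_k=0$ for $k>K$. By Lemma~\ref{numbers}(i) and (ii),
\[
\frac1q\sum_{k\le K}\sum_{r=1}^qc_k\ob(\mu_{k,r})\ge\sum_{k\le K}c_k\ob(\mu_k)\ge\Lambda_{\lceil d/q\rceil}-\kappa^2\sum_{k>K}c_k .
\]
Letting $K\to\infty$ proves (i). Since $\ub\ge\frac34\ob$, it also proves (ii).
\end{proof}

\begin{remark}
The processes of Step~1 are Gaussian, so the lower bounds also hold for nonlinear predictors based on the scores. For $n\ge qL$ their functional best linear predictor has finite rank, so they belong to the Hilbert--Schmidt case of \cite[Section~4.3]{KKW}. Consequently, a bound for that case which is valid for all $n$ and involves only $d$, $q$, $\kappa$ and $C$ cannot be smaller than $\frac34\Lambda_{\lceil d/q\rceil}$, whichever scores are used.
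\end{remark}

\subsection{Rates for ARMA$(p,q)$ processes}

Fix $\Gamma\ge1+\kappa^2$. Let $W_d^{p}$ be the supremum of $\Delta_d(X)$ over all stationary causal ARMA$(p,q)$ processes with noise covariance $C$ that satisfy Assumption~\ref{A} and $C_X\le\Gamma C$. By \eqref{compare}, $W_d^p\ge W_d^0=W_d$. All these processes satisfy $c_l\le\lambda_l\le\Gamma c_l$.

\begin{corollary}\label{rates}
For fixed $p,q,\kappa,\Gamma$ and $C$, the following hold as $d\to\infty$.

(i) If $\kappa>1$, then $W_d^p$ decreases to $(\kappa^2-1)\sigma_\eps^2$.

(ii) If $\kappa=1$, then $d\,W_d^p\to q\big(\sum_k\sqrt{c_k}\big)^2\in(0,\infty]$.

(iii) If $\kappa<1$ and $c_k\asymp e^{-\alpha k}$ with $\alpha>0$, then $-\log W_d^p\sim2\sqrt{\alpha d\log(1/\kappa)/q}$.

(iv) Let $c_k\asymp k^{-\alpha}$ with $\alpha>1$. If $\kappa<1$, or if $\kappa=1$ and $\alpha<2$, then $W_d^p\asymp d^{1-\alpha}$.
\end{corollary}

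\begin{proof}
For $pK<d$, Theorem~\ref{upper} gives
\begin{equation}\label{armaupper}
W_d^p\le\Lambda_{\lfloor(d-pK)/q\rfloor}+\Gamma\sum_{k>K}c_k .
\end{equation}

(i) By \eqref{lower} and $\ub\ge b_\infty$, we have $W_d^p\ge b_\infty\sigma_\eps^2$. For the converse, use \eqref{tail} in \eqref{armaupper}, and let first $d$ and then $K$ tend to infinity.

(ii) Let $T_K=\sum_{k\le K}\sqrt{c_k}$. In \eqref{lower} use $\ub(\mu)\ge1/(1+\mu)$ and the Cauchy--Schwarz inequality. In Theorem~\ref{upper} take $m_k=\lfloor(d-pK)\sqrt{c_k}/(qT_K)\rfloor$. This gives
\begin{equation}\label{critical}
\frac{qT_K^2}{d+qK}\le W_d^p\le\frac{qT_K^2}{d-pK}+\Gamma\sum_{k>K}c_k .
\end{equation}
The left inequality shows that $\liminf dW_d^p\ge qT_K^2$ for every $K$. If $T_\infty<\infty$, then $K\sqrt{c_K}\le T_\infty$, and so $\sum_{k>K}c_k\le\sqrt{c_K}\sum_{k>K}\sqrt{c_k}=o(1/K)$. Take $K=\lfloor\delta d\rfloor$ in the right inequality, and let $d\to\infty$ and then $\delta\to0$.

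(iii) Put $\beta=2\log(1/\kappa)$. Since $b_m\asymp\kappa^{2m}$ and $b_{m+1}\le\kappa^2b_m$, we have $c_k(b_m-b_{m+1})\asymp e^{-\alpha k-\beta m}$. The number of these terms above $e^{-y}$ is asymptotic to $y^2/(2\alpha\beta)$. So $-\log\omega_l\sim\sqrt{2\alpha\beta l}$, and $-\log\Lambda_D\sim\sqrt{2\alpha\beta D}$ by \eqref{tail}. Now use Theorem~\ref{main}(ii), and \eqref{armaupper} with $K=\lfloor d^{2/3}\rfloor$.

(iv) In both cases $\sum_m(b_m-b_{m+1})^{1/\alpha}<\infty$. Hence $O(t^{-1/\alpha})$ of the $\omega_l$ exceed $t$, and $\Lambda_D=O(D^{1-\alpha})$. Conversely, $\Lambda_D\ge\kappa^2\sum_{k>D}c_k$, because at most $D$ of the $m_k$ are nonzero. Use Theorem~\ref{main}(ii), and \eqref{armaupper} with $K=\lfloor d/(2p+2)\rfloor$.
\end{proof}

\begin{example}
Let $C$ be the covariance of Brownian motion, so that $c_k=\pi^{-2}(k-\frac12)^{-2}$, and let $\kappa=1$. Taking $K=\lfloor\delta d\rfloor$ on both sides of \eqref{critical} gives
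\[
W_d^p\sim\frac{q\,(\log d)^2}{\pi^2d},\qquad\text{whereas}\qquad\sum_{l>d}\lambda_l\asymp\frac1d .
\]
\end{example}

\section{Two fixed processes}\label{s5}

In Theorem~\ref{main} the unfavourable process may depend on $d$. We now give single MA$(1)$ processes $X_t=\eps_t+\theta\eps_{t-1}$ for which every choice of scores is poor for all $d$.

\begin{example}\label{shift}
Let $\rho>1$, let $(e_j)_{j\ge0}$ be an ONB, and let $\xi_t(j)$ be independent standard normal variables. Put $\eps_t=\sum_j\rho^{-j}\xi_t(j)e_j$, $\theta e_0=0$ and $\theta e_{j+1}=\rho e_j$. Then $\|\theta\|_{\mathcal L}=\rho$, $\theta C\theta^*=C$, and
\[
X_t=\sum_{j\ge0}\rho^{-j}\big(\xi_t(j)+\xi_{t-1}(j+1)\big)e_j .
\]
The eigenvalues $2\rho^{-2j}$ of $C_X$ decay exponentially. Nevertheless,
\[
\frac1{d+1}\le\Delta_d(X)\le\frac{\rho^2}{(\rho-1)^2\,d},\qquad d\in\N .
\]
Indeed, Theorem~\ref{upper} with $\kappa=1$ shows that $\sigma_\infty^2(H)=\sigma_\eps^2$. The upper bound is \eqref{critical} with $p=0$, $q=1$ and $K\to\infty$. For the lower bound, apply \eqref{key1} with $|A|=1$ to the coordinate $e_0$, and \eqref{floor} to the other coordinates.
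\end{example}

Without Assumption~\ref{A} there is no rate at all, even for a nuclear operator.

\begin{theorem}\label{slow}
Let $\rho>1$, and let $(a_d)$ and $(\delta_d)$ be positive sequences with $\delta_d\to0$. There is a Gaussian MA$(1)$ process with nuclear $\theta$, $\|\theta\|_{\mathcal L}=\rho$ and $\sigma_\infty^2(H)=\sigma_\eps^2$, such that
\[
\sum_{l>d}\lambda_l\le a_d\qquad\text{and}\qquad\Delta_d(X)\ge\delta_d\qquad\text{for all }d\in\N .
\]
\end{theorem}

The starting point is that a non-invertible scalar moving average can be predicted better when a second coordinate reveals its noise; see Chen, Karlsson and Georgiou \cite[Section~III]{CKG}. We reveal the noise only through long chains. The proof uses the following lemma, in which the norm of a real polynomial is the Euclidean norm of its coefficients.

\begin{lemma}\label{poly}
Let $|z_0|<1$ and $L\in\N$. There is a constant $M$ such that $|g(z_0)|\le M\|Qg\|$ for all polynomials $g$, and all polynomials $Q$ of degree less than $L$ with $\|Q\|=1$.
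\end{lemma}

\begin{proof}
Given $Q_0$, choose $t\in(|z_0|,1)$ such that $Q_0$ has no zero on $|z|=t$. There is $c>0$ such that $|Q|\ge c$ on this circle for all $Q$ near $Q_0$. For such $Q$, the maximum principle and the Cauchy--Schwarz inequality give
\[
|g(z_0)|\le c^{-1}\max_{|z|=t}|Q(z)g(z)|\le c^{-1}(1-t^2)^{-1/2}\|Qg\| .
\]
Finitely many such neighbourhoods cover the unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slow}]
Let $\alpha_k=2^{-k}\alpha_0$, with $\alpha_0$ so large that $\alpha_1^2(\rho^2-1)/4\ge\max_d\delta_d$. Choose integers $1=L_0<L_1<L_2<\dots$ such that
\begin{equation}\label{lengths}
\delta_d\le\alpha_k^2(\rho^2-1)/4\qquad\text{for all }d\ge L_{k-1},\ k\in\N .
\end{equation}
Let $M_k$ be the constant of Lemma~\ref{poly} for $z_0=-1/\rho$ and $L=L_k$, and put $R_k=(1+L_kM_k^2)^{1/2}$.

Label an ONB as $e_0$ and $e_{k,j}$, with $k\in\N$ and $1\le j\le L_k$. Let $w_t(k,j)$ be independent standard normal variables, and set $w_t(k,L_k+1)=0$ and $u_t=\sum_{k\ge1}\alpha_kw_t(k,1)$. Choose $s_{k,j}>0$ with $R_ks_{k,j}/s_{k,j+1}=2^{-k}/L_k$ for $j<L_k$. This leaves one free factor for each $k$, which we take so small that
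\begin{equation}\label{small}
(1+R_k^2)\sum_js_{k,j}^2\le2^{-k}\min\{a_d:d\le L_1+\dots+L_k\}.
\end{equation}
Define $\eps_t=u_te_0+\sum_{k,j}s_{k,j}w_t(k,j)e_{k,j}$ and
\[
\theta e_0=\rho e_0,\qquad\theta e_{k,1}=0,\qquad\theta e_{k,j+1}=\frac{2^{-k}}{L_k}\,e_{k,j}\quad(j<L_k).
\]
Then $\theta$ is nuclear with norm $\rho$, and
\[
X_t=(u_t+\rho u_{t-1})e_0+\sum_{k,j}s_{k,j}Y_t(k,j)e_{k,j},\qquad Y_t(k,j)=w_t(k,j)+R_kw_{t-1}(k,j+1).
\]
Every $w_t(k,j)$ is a finite combination of scores of $X_t,X_{t-1},\dots$. Hence $\sigma_\infty^2(H)=\sigma_\eps^2$.

Suppose that $L_1+\dots+L_{k-1}<d\le L_1+\dots+L_k$. The span of $e_0$ and the first $k-1$ blocks has dimension at most $d$. By \eqref{small}, the variance of $X_t$ orthogonal to this span is at most $a_d$. So $\sum_{l>d}\lambda_l\le a_d$.

For the lower bound, let $L_{k-1}\le d<L_k$, $\dim V\le d$ and $n\in\N$. Write $L=L_k$ and $R=R_k$. In the best predictor of $\ip{X_0}{e_0}$ from $\mathcal M_n(V)$, let $f_s$ be the coefficient of $u_{-s}+\rho u_{-s-1}$, and let $g_{j,s}$ be that of $Y_{-s}(k,j)$. Put $f(z)=\sum_{s=1}^nf_sz^{s-1}$ and $g_j(z)=\sum_{s=1}^ng_{j,s}z^{s-1}$. Up to sign, the coefficients of $w_{-s}(k,j)$, $s\ge1$, in the prediction error are those of the polynomials
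\[
y_1=g_1+\alpha_k\big((1+\rho z)f-\rho\big),\qquad y_{j+1}=g_{j+1}+Rzg_j\quad(j<L).
\]
Using \eqref{floor} for the other coordinates, we get
\[
\mathcal E:=\sum_{j=1}^L\|y_j\|^2\le\sigma_n^2(V)-\sigma_\eps^2 .
\]

The polynomials $\tilde g_j=(-R)^{1-j}g_j$ satisfy $\tilde g_{j+1}=z\tilde g_j+(-R)^{-j}y_{j+1}$. Therefore $\|\tilde g_j-z^{j-1}g_1\|^2\le\mathcal E/(R^2-1)$. As in Step~2 above, the $\tilde g_j$ span a space of dimension at most $d<L$. So $\sum_jQ_j\tilde g_j=0$ for some polynomial $Q(z)=\sum_{j=1}^LQ_jz^{j-1}$ of norm one. It follows that
\[
\|Qg_1\|^2\le\frac{L\mathcal E}{R^2-1}=\frac{\mathcal E}{M_k^2},
\]
and Lemma~\ref{poly} gives $|g_1(z_0)|\le\sqrt{\mathcal E}$. Also $|y_1(z_0)|\le(1-\rho^{-2})^{-1/2}\sqrt{\mathcal E}$. Since $1+\rho z_0=0$,
\[
\alpha_k\rho=g_1(z_0)-y_1(z_0)\le2(1-\rho^{-2})^{-1/2}\sqrt{\mathcal E}.
\]
Thus $\mathcal E\ge\alpha_k^2(\rho^2-1)/4$, which is at least $\delta_d$ by \eqref{lengths}.
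\end{proof}

\begin{remark}
Neither example is possible with $\rho=\|\theta\|_{\mathcal L}<1$. In that case $\theta\eps_{-1}=-\sum_{j\ge1}(-\theta)^jX_{-j}$. Projecting each $X_{-j}$ on the first $d$ FPCs, in the spirit of \cite{ANH,KK}, gives $\Delta_d(X)\le\rho^2(1-\rho)^{-2}\sum_{l>d}\lambda_l$.
\end{remark}

\section{Conclusions}\label{s6}

For functional MA$(1)$ processes with a given injective noise covariance and $\theta C\theta^*\le\kappa^2C$, the worst-case loss of the best $d$ scores is exactly $\Lambda_d$, and the scores of Algorithm~1 achieve this bound. By \eqref{tail} it is, apart from a constant that is positive for $\kappa>1$, again a tail sum. Its terms are indexed by pairs of an eigenvalue and a lag. For the ARMA$(p,q)$ classes of Section~\ref{s4}, it has the order $\sum_{l>d}\lambda_l$ of the bound in \cite{KKW} in the cases of Corollary~\ref{rates}(iv). It is of larger order when $\kappa>1$, when $\kappa=1$ and $\sum_k\sqrt{c_k}<\infty$, and when the eigenvalues decay exponentially. Without a condition on the operators, the eigenvalues guarantee no rate for any choice of scores.

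The results concern one-step prediction with known second order structure and scores that do not change with time. For $q\ge2$ or $p\ge1$ we have given bounds and asymptotics, and the exact worst case at finite $d$ remains open.

\end{document}
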